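\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the limits of linear combinations of deep convolutional
networks in hierarchical max-pooling models}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Linear combinations of convolutional networks with max-pooling layer, as used
in the over-parametrized image classifier of Kohler, Krzy\.zak and S\"anger
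(2024), are studied in the $(p,C)$--smooth hierarchical max-pooling model with
$p\geq 1$. All errors are approximation errors in the worst case over the
distribution and the image size. If the model has level one, or if $p\geq 2$,
the smallest excess logistic risk attainable with arbitrarily many networks of
depth $L$, a sufficiently large fixed number of channels and outer weights of
total size $R\geq L$ is $(L^2\min\{L^2,\log R\})^{-p/4}$, up to powers of
$\log L$. So a linear combination can square the error $L^{-p/2}$ of a single
network, but only with exponentially large outer weights, and it can do no
better. Under the same assumption the best $K$ fixed or random features give
the exact order $(\log K)^{-p/2}$. The lower bounds also hold for the excess
misclassification probability of every combination whose logistic risk does
not exceed that of the best constant. For such combinations the possible gain
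in the exponent tends to zero as the level of the model grows.

\section{Introduction}

\subsection{Scope of the paper}

Kohler, Krzy\.zak and S\"anger (2024) train a linear combination of deep
convolutional neural networks (CNNs) by stochastic gradient descent with the
logistic loss. In a hierarchical max-pooling model they obtain a rate of
convergence whose exponent does not involve the size of the image. Their
estimate is expensive in two ways. For sample size $n$ it consists of more than
$e^{2n^{1.5}}$ networks, and each of these has a depth $L$ of order
$n^{1/(p+2)}$, where $p$ is the smoothness of the model.

In their analysis the linear combination serves only the optimization. The
approximation error, which is of order $L^{-p/2}$, is that of a single network.
In ordinary regression one can write the target as a sum of small pieces and
give each piece to a network of fixed size. One might therefore hope to manage
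with much shallower networks, or with far fewer of them. The obstacle is that
the maximum of a sum is not the sum of the maxima. In this paper we determine
how much can be gained nevertheless, if the bounds are to hold for images of
every size.

\subsection{Pattern recognition}

Let $(X,Y)$ take values in $[0,1]^{d_1\times d_2}\times\{-1,1\}$ and let
$\eta(x)=\PROB\{Y=1|X=x\}$. We fix $C>0$ and $p=q+s\geq 1$, where $q$ is an
integer and $0<s\leq 1$. A function is $(p,C)$--smooth if its partial
derivatives of order $q$ are H\"older continuous with exponent $s$ and constant
$C$. The following model is due to Kohler, Krzy\.zak and Walter (2022).

\begin{definition}
A \textbf{gate} is a $(p,C)$--smooth function $g:\R^4\to[0,1]$. A function of
level $1$ is a gate applied to a $2\times 2$ array. A function of level
$l\geq 2$ maps a $2^l\times 2^l$ array to $g(f_1,\dots,f_4)$, where $g$ is a
gate and $f_1,\dots,f_4$ are functions of level $l-1$ evaluated on the four
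quadrants. The outermost gate is the \textbf{root gate}, and the others are
\textbf{inner gates}. For $d=(d_1,d_2)$ with $d_1,d_2\geq 2^l$, the class
$\PP_{l,d}$ consists of all distributions of $(X,Y)$ for which $\eta(x)$ is the
maximum of one function of level $l$ over all $2^l\times 2^l$ windows of $x$.
\end{definition}

The logistic risk of a measurable real-valued function $f$ is
$F(f)=\EXP\log(1+e^{-Yf(X)})$. Let $F^*$ be its infimum over all $f$, and let
$F_0$ be its infimum over all constants. With $\mathrm{sign}(0)=1$ we use the
two criteria
\begin{align*}
\Delta_1(f)&=F(f)-F^*,\\
\Delta_2(f)&=\PROB\{\mathrm{sign}(f(X))\neq Y\}
 -\EXP\min\{\eta(X),1-\eta(X)\}+\sqrt{(F(f)-F_0)_+},
\end{align*}
and for a set $\G$ of functions we write
$\Delta_i(\G)=\inf_{f\in\G}\Delta_i(f)$.

The first criterion is the quantity from which Kohler, Krzy\.zak and S\"anger
(2024) derive their rates. The second is the excess misclassification
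probability whenever $f$ has a logistic risk at least as good as the best
constant, which is a very weak requirement for a method based on this loss.

\subsection{Main results}

Consider combinations of any number of CNNs with $L$ layers, a sufficiently
large fixed number of channels, arbitrary inner weights, and outer weights of
total size $R\geq L$. If $l=1$ or $p\geq 2$, we show that the worst case of
$\Delta_1$ over all image sizes and all distributions of the model is
\[
\left(L^2\cdot\min\{L^2,\log R\}\right)^{-p/4}
\]
up to powers of $\log L$. This is $L^{-p/2}$, up to logarithms, for polynomially
bounded $R$, and it is $L^{-p}$ for all $R\geq e^{L^2}$. Under the same
assumption, the best $K$ functions chosen without knowledge of the distribution
give the order
\[
(\log K)^{-p/2}
\]
up to constant factors. For $l=1$ both statements hold for $\Delta_2$ too.

The hierarchy changes the answer for $\Delta_2$. As $l\to\infty$, the optimal
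exponent of $L$ tends to $-p/2$ even if $R=\infty$, and the optimal exponent of
$\log K$ tends to $-p/4$. For $\Delta_1$ and $p<2$ the corresponding limits are
$-p^2/2$ and $-p^2/4$. In particular the assumption ``$l=1$ or $p\geq 2$''
cannot simply be dropped.

The lower bounds use finitely supported distributions of images whose side
length is polynomial in $L$ or in $\log K$. They make no assertion about a fixed
image size. The upper bounds hold for every image size. They concern
approximation, and we do not claim that the approximants can be learned at a
corresponding rate.

\subsection{Discussion of related results}

The approximation rate $L^{-p/2}$ for a single CNN in this model goes back to
Kohler, Krzy\.zak and Walter (2022), and for the logistic risk to Kohler and
Langer (2025). It rests on the very deep networks of Yarotsky (2018) and Kohler
and Langer (2021). Kohler, Krzy\.zak and Walter (2024) study an
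over-parametrized CNN classifier in an average-pooling model, where the pooling
is linear. Lower bounds for a single network usually follow from its VC
dimension (cf.\ Yarotsky (2018)). That argument does not apply to the linear
span of all networks, and our upper bound shows that its conclusion can fail
there.

Lower bounds for random features were proved by Yehudai and Shamir (2019) and by
Kamath, Montasser and Srebro (2020), whose probabilistic dimension complexity
has the same order of quantifiers as our Theorem \ref{th1}. Kohler, Krzy\.zak
and S\"anger (2024) question the relevance of the former bound. Theorem
\ref{th1} gives an exponential bound within their own model. That convex losses
can fail under label noise although a good linear classifier exists is known
from Long and Servedio (2010). That small class probabilities slow down rates
for the logistic risk is known from Bos and Schmidt-Hieber (2022) and Zhang, Shi
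and Zhou (2024).

The closest earlier results concern Boolean disjunctions. Linial and Nisan
(1990) and Nisan and Szegedy (1994) found that degree of order $\sqrt{J}$ is
necessary and sufficient to approximate a disjunction of $J$ variables. The
logarithm of the dimension needed to approximate all disjunctions is also of
order $\sqrt{J}$, by the work of Razborov (2003) and Aaronson and Ambainis
(2005) on quantum communication; see also Klivans and Sherstov (2010).
Trade-offs between the degree and the coefficients of such polynomials were
studied by Servedio, Tan and Thaler (2012) and Bogdanov and Williamson (2017).
Matoba, Dimitriadis and Fleuret (2022) approximate the maximum of a vector by
linear combinations of maxima of subvectors.

Our lower bounds use the pattern matrices of Sherstov (2011), with a
hypercontractive tail bound in place of the spectral norm. For high levels they
use as a black box the theorem of Sherstov (2022) on formulas in disjunctive
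normal form. Our upper bounds use the chained Taylor polynomials of Kolmogorov
and Tikhomirov (1959) and the memorization technique of Vardi, Yehudai and Shamir
(2022). Lemma \ref{le5} below is a polynomial version of the electric network
walk of Belovs (2013). It removes a logarithm that Aaronson and Ambainis (2005)
removed in the Boolean case by other means. To our knowledge neither the rates
above nor the dependence on the level were known for max-pooling models.

\subsection{Notation}

We write $\sigma(t)=t_+=\max\{t,0\}$, $T_\beta t=\max\{-\beta,\min\{\beta,t\}\}$
and $\logit(t)=\log(t/(1-t))$. The Kullback--Leibler divergence of two Bernoulli
distributions is denoted by $\KL(a,t)$; it satisfies
$\KL(a,t)\leq (a-t)^2/(t(1-t))$. The letters $c,c_0,c_1,\dots$ denote positive
constants, and $c$ may change from one occurrence to the next. Constants, and
the meaning of ``sufficiently large'', may depend on $p$, $C$, $l$ and on the
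parameters $k_0$ and $\theta$ below. They never depend on $d$, $K$, $L$, $R$ or
the distribution. Finally,
\[
\rho_1=\min\{p,2\}\qquad\mbox{and}\qquad\rho_2=1 .
\]

\subsection{Outline}

Section \ref{se2} treats linear combinations of $K$ arbitrary functions. Section
\ref{se3} treats linear combinations of arbitrarily many CNNs. All proofs are
given in Section \ref{se4}.

\section{A general result}\label{se2}

In this section the functions to be combined are arbitrary, but they are chosen
before the distribution is known. The outer weights are unrestricted and may
depend on the distribution.

\begin{theorem}\label{th1}
Let $p\geq 1$, $C>0$, $l\in\N$ and $i\in\{1,2\}$, and let $K$ be sufficiently
large.

\noindent\textbf{a)} Assume $\min\{d_1,d_2\}\geq c_1\log K$. Let $V$ be the
linear span of $K$ random functions with an arbitrary joint distribution. Then
there is a distribution in $\PP_{l,d}$ for which, with probability at least
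$1/2$,
\[
\Delta_i(V)\geq c_2\cdot(\log K)^{-p/2}.
\]

\noindent\textbf{b)} For all $d_1,d_2\geq 2^l$ there is a linear space $V$ of
dimension at most $K$ such that for every distribution in $\PP_{l,d}$
\[
\Delta_i(V)\leq c_3\cdot
\begin{cases}
(\log K)^{-p/2} & \mbox{if } l=1,\\
(\log K)^{-p\rho_i/4} & \mbox{if } l\geq 2.
\end{cases}
\]

\noindent\textbf{c)} For every $\theta>0$ there is $l_0=l_0(p,\theta)$ such that
for $l\geq l_0$ and $\min\{d_1,d_2\}\geq(\log K)^{c_4}$ the lower bound in a) can
be replaced by $(\log K)^{-p\rho_i/4-\theta}$.
\end{theorem}

\noindent\textbf{Remark 1.}
Suppose that the inner weights of $K_n$ networks stay at their random initial
values. By a), an expected error $O(n^{-r})$ in either criterion, uniformly in
the image size, requires $K_n\geq\exp(c\,n^{2r/p})$. This holds for every
architecture, every initialization and every rule for the outer weights.

\medskip
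\noindent\textbf{Remark 2.}
The last term of $\Delta_2$ cannot be omitted. Let $l=1$, cut $[0,1]^4$ into cubes
$Q$ of side $\eps$, and let $y_Q(x)$ indicate that some window of $x$ lies in $Q$.
Sum $y_Q$ over the cubes at whose center the gate is at least $1/2$, and subtract
$1/2$. Since gates are Lipschitz continuous, the sign of this function has excess
misclassification probability $O(\eps)$. Thus polynomially many features
represent a good classifier. It is the logistic loss that forces exponentially
many.

\section{Linear combinations of deep convolutional networks}\label{se3}

\subsection{The networks}

We use the architecture of Kohler, Krzy\.zak and S\"anger (2024). Layer $0$ has
one channel, which is the image. Channel $s$ of layer $r$ at position
$\mathbf{j}$ is
\[
o^{(r)}_{\mathbf{j},s}=\sigma\Big(\sum_{s'}\sum_{\mathbf{t}\in\{0,\dots,M_r-1\}^2}
w^{(r)}_{\mathbf{t},s',s}\cdot o^{(r-1)}_{\mathbf{j}+\mathbf{t},s'}+w^{(r)}_s\Big),
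\]
where positions outside the image are left out of the sum. If the last layer has
index $r$, the CNN returns the maximum of $\sum_s w_s\, o^{(r)}_{\mathbf{j},s}$
over all $\mathbf{j}$ with $j_1\leq d_1-M_r+1$ and $j_2\leq d_2-M_r+1$.

Fix $k_0\in\N$. For $L\in\N$ and $R\in(0,\infty]$ let $\G(L,R)$ be the set of all
functions
\[
\sum_{k=1}^{K}w_k\cdot T_\beta(g_k\circ f_k),\qquad
K\in\N,\quad \beta>0,\quad \beta\cdot\sum_{k=1}^K|w_k|\leq R .
\]
Here each $f_k$ is a CNN with at most $L$ layers, at most $k_0$ channels per layer
and filter sizes $M_r\leq 2^l$, and each $g_k:\R\to\R$ is a ReLU network with one
hidden layer of any width. Neither $K$ nor the weights of $f_k$ and $g_k$ are
restricted. In particular $\G(L,\infty)$ is the linear span of all these networks.

\subsection{Main result}

\begin{theorem}\label{th2}
Let $p\geq 1$, $C>0$, $l,k_0\in\N$ and $i\in\{1,2\}$. Let $L$ be sufficiently
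large, let $L\leq R\leq\infty$ and set
\[
e(L,R)=\left(L^2\cdot\min\{L^2,\log R\}\right)^{-p/4}.
\]

\noindent\textbf{a)} If $\min\{d_1,d_2\}\geq L^4$, there is a distribution in
$\PP_{l,d}$ with
\[
\Delta_i(\G(L,R))\geq c_5\cdot(\log L)^{-p/2}\cdot e(L,R).
\]

\noindent\textbf{b)} If $k_0$ is sufficiently large (depending on $p$ and $l$),
then for all $d_1,d_2\geq 2^l$ and every distribution in $\PP_{l,d}$
\[
\Delta_i(\G(L,R))\leq c_6\cdot\left((\log L)^{p}\cdot e(L,R)
+1_{\{l\geq 2\}}\cdot L^{-p\rho_i/2}\right).
\]

\noindent\textbf{c)} For every $\theta>0$ there is $l_0=l_0(p,\theta)$ such that
for $l\geq l_0$ and $\min\{d_1,d_2\}\geq L^{c_7}$ there is a distribution in
$\PP_{l,d}$ with
\[
\Delta_i(\G(L,\infty))\geq L^{-p\rho_i/2-\theta}.
\]
\end{theorem}

\noindent\textbf{Remark 3.}
The estimate $f_n$ in Theorem 2 of Kohler, Krzy\.zak and S\"anger (2024) has depth
$L\asymp n^{1/(p+2)}$ and satisfies $\beta\sum_k|w_k|=O(\log n)$. So it lies in
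$\G(L,L)$ for large $n$. By a), on images of side at least $L^4$ there is a
distribution of the model for which
\[
\Delta_1(f_n)\geq c\cdot(\log n)^{-3p/4}\cdot n^{-p/(2p+4)}
\]
holds for every sample. Their upper bound on $\EXP\Delta_1(f_n)$, stated for fixed
image size, is $(\log n)^4\cdot n^{-\min\{p/(2p+4),1/4\}}$. The exponents agree for
$1\leq p\leq 2$. In this range no change of the number of networks, the
initialization or the training of the inner weights gives a better exponent
uniformly in the image size.

\medskip
\noindent\textbf{Remark 4.}
Up to logarithmic factors, $\Delta_2\leq\eps$ for all image sizes requires depth
$\eps^{-2/p}$ if $R$ is polynomial in $L$. With unrestricted outer weights, depth
$\eps^{-1/p}$ is necessary and sufficient at level one. As the level grows, the
exponent of the necessary depth returns to $-2/p$. We do not determine this
exponent for a fixed level $l\geq 2$.

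\section{Proofs}\label{se4}

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Labels which are almost uncorrelated with given functions}

Set $\delta=10^{-4}$. We call $\chi:\{-1,1\}^J\to\{-1,1\}$ \emph{$k$--hard} if its
uniform distance from every polynomial of degree less than $k$ is at least
$1-2\delta$. The value $1$ stands for ``true''. We use two published results.

\begin{itemize}
\item[(H1)] For every $k\in\N$ there is $J\leq c\,k^2$ such that the disjunction of
$J$ variables is $k$--hard (Nisan and Szegedy (1994)).
\item[(H2)] For every $\theta'>0$ there is $w\in\N$ such that for all large $k$ some
$k$--hard function of $J\leq k^{1+\theta'}$ variables is a disjunction of terms,
each of which is a conjunction of at most $w$ literals (Sherstov (2022), Theorem
1.1).
\end{itemize}

Both are usually stated for $\{0,1\}$--valued functions and error $1/3$. Passing to
any other constant error in $(0,1/2)$ changes the degree by at most a constant
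factor.

By the duality of $\ell_1$ and $\ell_\infty$, for a $k$--hard $\chi$ there is a
function $\psi$ such that, for uniformly distributed $y\in\{-1,1\}^J$,
\begin{equation}\label{eq1}
\EXP|\psi(y)|=1,\qquad \EXP\{\psi(y)\chi(y)\}\geq 1-2\delta,\qquad
\psi(y)=\sum_{|A|\geq k}\hat\psi_A\prod_{j\in A}y_j .
\end{equation}
The first property implies $|\hat\psi_A|\leq 1$. For an integer $m\geq 16$ let
$\Xi=(\{1,\dots,m\}\times\{-1,1\})^J$. For $\xi=((a_j,\omega_j))_{j}\in\Xi$ and
$z\in\{-1,1\}^{J\times m}$ set
\[
z[\xi]=(\omega_j\cdot z_{j,a_j})_{j=1,\dots,J},\qquad
s_z(\xi)=\chi(z[\xi]),\qquad \psi_z(\xi)=\psi(z[\xi]).
\]
Let $\mu$ be the uniform distribution on $\Xi$. The vector $z[\xi]$ is uniformly
distributed if one of $z,\xi$ is fixed and the other is uniformly distributed. Hence
\[
d\nu_z=((1-\delta)|\psi_z|+\delta)\,d\mu
\]
defines a probability measure. Since $\psi$ has mean zero,
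\begin{equation}\label{eq2}
\nu_z\{s_z=-1\}\geq(1-\delta)\int\psi_z\cdot\frac{s_z-1}{2}\,d\mu\geq 0.49 .
\end{equation}

\begin{lemma}\label{le1}
Let $\chi$ be $k$--hard, let $\phi_1,\dots,\phi_K:\Xi\to\R$ with $\phi_1=1$, and
assume $K\cdot 2^{-km/16}\leq 1/4$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $\HH$ is the linear span of the $\phi_j$, and $\tau=2^{-k}K^2/\delta^2$.
\item[(ii)] $|\phi_j|\leq 1$ for all $j$,
$\HH=\{b+\sum_j w_j\phi_j: b\in\R,\ \sum_j|w_j|\leq R'\}$, and $\tau=2^{-k}R'$.
\end{itemize}
Then for at least half of all $z$ there is $h:\Xi\to[-1,1]$ with
\begin{equation}\label{eq3}
\int|s_z-h|\,d\nu_z\leq 7\delta\qquad\mbox{and}\qquad
\Big|\int h\,u\,d\nu_z\Big|\leq\tau\Big(1+\int|u|\,d\nu_z\Big)\quad(u\in\HH).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Let $z$ be uniformly distributed. In the \emph{first step of the proof} we show that
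for every $\phi:\Xi\to\R$ the function $\Gamma_\phi(z)=\int\psi_z\phi\,d\mu$ satisfies
\begin{equation}\label{eq4}
\PROB\{|\Gamma_\phi(z)|>2^{-k}\|\phi\|_\infty\}\leq 2^{-km/16}.
\end{equation}
For $a\in\{1,\dots,m\}^A$ let $\phi_{A,a}$ be the conditional mean under $\mu$ of
$\phi\cdot\prod_{j\in A}\omega_j$ given $(a_j)_{j\in A}=a$. By (\ref{eq1}),
\[
\Gamma_\phi(z)=\sum_{|A|\geq k}\ \sum_{a}\hat\psi_A\cdot m^{-|A|}\cdot\phi_{A,a}
\prod_{j\in A}z_{j,a_j},
\]
and distinct pairs $(A,a)$ give distinct monomials. Jensen's inequality and Parseval's
identity in the variables $\omega_j$ yield
$\sum_{A,a}m^{-|A|}\phi_{A,a}^2\leq\int\phi^2d\mu$. Bonami's inequality states that a
function with Fourier coefficients $\hat\Gamma_B$ satisfies
$\|\Gamma\|_r^2\leq\sum_B(r-1)^{|B|}\hat\Gamma_B^2$ for $r\geq 2$ (cf.\ O'Donnell (2014),
Chapter 9). With $r=1+m/16$ we get
\[
\|\Gamma_\phi\|_r^2\leq\sum_{|A|\geq k}\sum_a 16^{-|A|}\,m^{-|A|}\,\phi_{A,a}^2
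\leq 16^{-k}\|\phi\|_\infty^2 .
\]
Markov's inequality for the $r$-th moment gives (\ref{eq4}).

In the \emph{second step of the proof} we construct $h$. For $B\subseteq\Xi$ set
\[
h=\frac{(1-\delta)\,\psi_z\,1_{B^c}}{(1-\delta)|\psi_z|+\delta},
\qquad\mbox{so that}\qquad
\int h\,u\,d\nu_z=(1-\delta)\,\Gamma_{u1_{B^c}}(z).
\]
We have $|s_z-h|=1-s_zh$. So by (\ref{eq1}) the first part of (\ref{eq3}) holds whenever
\begin{equation}\label{eq5}
\int_B|\psi_z|\,d\mu\leq 4\delta .
\end{equation}
In case (ii) take $B=\emptyset$. Since $\Gamma_1=0$, the claim follows from (\ref{eq4})
and the union bound.

In case (i), Auerbach's lemma provides a basis $(\phi'_j)$ of $\HH$ with
$\int|\phi_j'|d\mu=1$ in which all coefficients of any $u\in\HH$ are bounded by
$\int|u|d\mu\leq\delta^{-1}\int|u|d\nu_z$. Take $B=\{\sum_j|\phi'_j|>K/\delta\}$. The left
side of (\ref{eq5}) has expectation $\mu(B)\leq\delta$, so (\ref{eq5}) holds with
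probability at least $3/4$. By (\ref{eq4}), with probability at least $3/4$ we have
$|\Gamma_{\phi'_j1_{B^c}}(z)|\leq 2^{-k}K/\delta$ for all $j$. These two events together
imply (\ref{eq3}). \eop

\subsubsection{From correlations to risks}

For $0<\gamma\leq 1/200$ we put
\begin{equation}\label{eq6}
\bar\eta=20\gamma\quad\mbox{if } i=1,\qquad\qquad
\bar\eta=(1+\gamma)/2\quad\mbox{if } i=2 .
\end{equation}

\begin{lemma}\label{le2}
Let $X=x(\xi)$ for some map $x$ on $\Xi$, where $\xi$ has distribution $\nu_z$, and let
$\eta(x(\xi))=\bar\eta+\gamma s_z(\xi)$. Let $\HH$ be as in Lemma \ref{le1} and assume
that (\ref{eq3}) holds with $\tau\leq\delta\gamma$. Then $\Delta_i(f)\geq\gamma/50$ for
every $f$ with $f\circ x\in\HH$.
\end{lemma}

\noindent\textbf{Proof.}
Set $b=\logit(\bar\eta)$ and $v=\bar\eta(1-\bar\eta)\geq 18\gamma$. For every function
$f$, with $u=f\circ x-b$,
\[
F(f)-F(b)=\EXP\{D(u)-\gamma s_zu\},\qquad\mbox{where}\quad
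D(t)=\log\frac{1+e^{b+t}}{1+e^{b}}-\bar\eta\,t .
\]
We have $D(0)=D'(0)=0$ and $ve^{-|t|}\leq D''(t)\leq ve^{|t|}$. Therefore
$D(t)\geq v\,\Phi(t)/3$ with $\Phi(t)=\min\{t^2,|t|\}$.

Now let $f\circ x\in\HH$, so that $u\in\HH$, and set $W=|s_z-h|+\tau\leq 3$. By
(\ref{eq3}) we have $\EXP W^2\leq 24\delta$ and $\EXP\{s_zu\}\leq\EXP\{W|u|\}+\tau$. Moreover
\[
\gamma W|u|\leq\frac{v}{6}\,\Phi(u)+\frac{3\gamma^2W^2}{2v}.
\]
For $|u|\geq 1$ this follows from $\gamma W\leq v/6$, and for $|u|\leq 1$ from the
inequality of arithmetic and geometric means. Consequently
\begin{equation}\label{eq7}
F(f)-F(b)\geq\frac{v}{6}\,\EXP\Phi(u)-37\,\delta\,\frac{\gamma^2}{v}.
\end{equation}

Let $i=1$. The function $b+(\eta-\bar\eta)/v$ shows that
$F^*\leq F(b)-(1-e^{1/18}/2)\gamma^2/v$. With (\ref{eq7}) we obtain
$\Delta_1(f)\geq 0.4\,\gamma^2/v\geq\gamma/50$.

Let $i=2$, so that $1/5\leq v\leq 1/4$ and $b\geq 2\gamma$. If
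$F(f)\geq F(b)+\delta\gamma^2/v$, the last term of $\Delta_2(f)$ is at least $\gamma/50$.
Otherwise (\ref{eq7}) gives $\EXP\Phi(u)\leq 228\,\delta\gamma^2/v^2\leq 0.57\gamma^2$, and so
\[
\PROB\{f(X)\leq 0\}\leq\PROB\{|u|\geq 2\gamma\}\leq 0.15 .
\]
By (\ref{eq2}), with probability at least $0.34$ we have $f(X)>0$ and
$\eta(X)=(1-\gamma)/2$. The excess misclassification probability is then at least
$0.34\,\gamma$. \eop

\subsubsection{Construction of the images}

A \emph{block} is a $2^l\times 2^l$ square of pixels. Our images vanish outside of some
blocks. The positions of the blocks do not depend on $\xi$, and they may be chosen freely
as long as no window meets two blocks. Set $N=2mJ$.

\begin{lemma}\label{le3}
In each of the following cases there are images $x(\xi)$, $\xi\in\Xi$, such that for every
$z$ some a posteriori probability of the model of level $l$ satisfies
$\eta(x(\xi))=\bar\eta+\gamma s_z(\xi)$ for all $\xi$, with $\bar\eta$ as in (\ref{eq6}).
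\begin{itemize}
\item[a)] $\chi$ is the disjunction, there are $J$ blocks, and $\gamma=c\,N^{-p/4}$.
\item[b)] $l\geq 2$, $\chi$ is a nonconstant disjunction of $J'$ terms with at most
$4^{l-1}$ literals each, and there are $J'+1$ blocks. Here $\gamma=c\,N^{-p^2/4}$ if $i=1$,
and $\gamma=c\,N^{-p/4}$ if $i=2$.
\end{itemize}
At most $(N+2)^{4^{l-1}}$ different arrays occur as contents of blocks.
\end{lemma}

\noindent\textbf{Proof.}
Set $\alpha=1/(2\lceil N^{1/4}\rceil)$. Choose $N+1$ points $u_0$ and $u_{j,a,\omega}$ in
$[1/2,1]^4$ with mutual distances at least $\alpha$ in the maximum norm. Let
$\zeta:\R^4\to[0,1]$ be infinitely differentiable with $\zeta(0)=1$ and support in
$(-1/2,1/2)^4$, and put
\[
b_z(u)=\zeta\Big(\frac{u-u_0}{\alpha}\Big)
+\sum_{(j,a,\omega):\ \omega z_{j,a}=1}\zeta\Big(\frac{u-u_{j,a,\omega}}{\alpha}\Big).
\]
The summands have disjoint supports. So $b_z$ has values in $[0,1]$ and is
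$(p,c\,\alpha^{-p})$--smooth. It vanishes if a coordinate of $u$ is zero, and
$b_z(u_{j,a,\omega})=1_{\{\omega z_{j,a}=1\}}$. Let $\ell:\R\to\R$ be infinitely
differentiable with compact support and $\ell(t)=t$ on $[-2,2]$. Let $\lambda>0$ be a
constant so small that the functions involving $\lambda\ell$ below are gates.

\textbf{a)} Block $j$ carries the four coordinates of $u_{j,a_j,\omega_j}$ in the first
pixels of its four quadrants, and zeros elsewhere. For $l=1$ use the gate
$\bar\eta-\gamma+2\gamma b_z$. For $l\geq 2$ use $\frac12+\lambda\ell(u_1)$ at level $1$ and
$\frac12+\lambda\ell(u_1-\frac12)$ at the levels $2,\dots,l-1$. A quadrant with first pixel
$t$ then has the value $\frac12+\lambda^{l-1}t$. As root gate take
\[
\bar\eta-\gamma+2\gamma\, b_z\left(\lambda^{1-l}\cdot\left(u-(\tfrac12,\dots,\tfrac12)\right)\right),
\]
which is a gate if the constant in $\gamma$ is small. Block $j$ gets the value
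$\bar\eta+\gamma\,\omega_jz_{j,a_j}$. In any window which is not a block, the first pixel of
some quadrant is zero, so its value is $\bar\eta-\gamma$. This proves a).

\textbf{b)} By repeating literals we may assume that every term has exactly $4^{l-1}$ of
them. The block of a term consists of $4^{l-1}$ subblocks of size $2\times 2$. The subblock
of the literal ``$y_j=\pm 1$'' carries $u_{j,a_j,\pm\omega_j}$. In the additional block one
subblock is zero and all others carry $u_0$.

Use $\frac12+\kappa(b_z-1)$ with $\kappa=c\,N^{-p/4}$ at level $1$. With
$\Sigma(u)=u_1+\dots+u_4-2$, use $\frac12+\lambda\ell(\Sigma(u))$ at the levels
$2,\dots,l-1$. The input $u$ of the root gate in a window then satisfies
$\Sigma(u)=-\kappa'Z$. Here $\kappa'=\lambda^{l-2}\kappa$, and $Z$ is the sum of $1-b_z$ over
the subblocks of the window. We have $Z=0$ on the block of a term which $z[\xi]$ satisfies,
and $Z=1$ on the additional block. Every other window contains a false literal or a zero
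pixel, and so has $Z\geq 1$.

For $i=1$ take the root gate $\bar\eta-\gamma+2\gamma\,\zeta(\Sigma(u)/\kappa',0,0,0)$ with
$\gamma=c\,(\kappa')^p$. For $i=2$ take $\bar\eta+\gamma+\lambda\ell(\Sigma(u))$ with
$\gamma=\lambda\kappa'/2$; its value is $\bar\eta+\gamma-2\gamma Z$. In both cases the maximum
over all windows is $\bar\eta+\gamma s_z(\xi)$. \eop

\subsubsection{Proof of parts a) and c)}

Choose $m=16$ and $k=\lceil 4\log K\rceil$. For a) use (H1) and Lemma \ref{le3} a). Then
$N\leq c(\log K)^2$, the blocks fit into a square of side $c\log K$, and
$\gamma\geq c(\log K)^{-p/2}$.

Fix a realization of the $K$ functions, compose them with $x(\cdot)$ and add the constant
$1$. For large $K$, Lemma \ref{le1} (i) applies with
$\tau=2^{-k}(K+1)^2/\delta^2\leq cK^{-1/2}\leq\delta\gamma$. By Lemma \ref{le2},
$\Delta_i(V)\geq\gamma/50$ for at least half of all $z$. The distribution belonging to $z$
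does not depend on the realization. Hence there is a $z$ for which this inequality has
probability at least $1/2$.

If $i=1$ and $p\geq 2$, part c) follows from a). Otherwise repeat the argument with Lemma
\ref{le3} b) and with (H2) for $\theta'=\min\{1,\theta/(2p)\}$, where $l_0\geq 2$ satisfies
$4^{l_0-1}\geq w$. There are at most $(2J+1)^w+1$ blocks, and
$\gamma\geq c(\log K)^{-(1+\theta')p\rho_i/4}\geq 50(\log K)^{-p\rho_i/4-\theta}$ for large
$K$. \eop

\subsubsection{From approximations of the a posteriori probability to risks}

A gate differs from its Taylor polynomial of degree $q$ at $u_0$ by at most
$c\|u-u_0\|^p$. So this polynomial is bounded by $c$ on the unit ball around $u_0$, and all
derivatives of a gate up to order $q$ are bounded by $c$. In particular gates are Lipschitz
continuous with constant $c$, and for $p>1$
\begin{equation}\label{eq8}
|g(u+v)-g(u)-\langle\nabla g(u),v\rangle|\leq c\,\|v\|^{\rho_1}\qquad(u,v\in\R^4).
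\end{equation}

Let $g$ be the root gate of $\eta$. Replace each inner gate by a measurable $[0,1]$--valued
function which differs from it by at most $\kappa$ on $[0,1]^4$. In each window this moves
the input of $g$ by at most $c\kappa$. Let $S(x)\subseteq[0,1]^4$ be the finite set of the
new inputs, and let
\[
\tilde\eta(x)=\max_{u\in S(x)}g(u).
\]
Then $|\eta-\tilde\eta|\leq c\kappa$. For $l=1$ we take $\kappa=0$, and $S(x)$ is the set of
windows of $x$.

\begin{lemma}\label{le4}
Let $0<\eps\leq 1/4$ and $\kappa\leq\eps^{1/\rho_i}$. For each $x$ let $Z_x$ be a random
variable with values in a fixed finite subset of $[0,1]$, whose distribution depends
measurably on $x$ and satisfies $\EXP(Z_x-\tilde\eta(x))^2\leq\eps^2$. Assume that for every
nondecreasing $G:[0,1]\to\R$ with $|G|\leq 2\log(1/\eps)$ there is $f\in\G$ with
\[
\int|f(x)-\EXP G(Z_x)|\,\PROB_X(dx)\leq\eps^2 .
\]
Then $\Delta_i(\G)\leq c\,\eps$.
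\end{lemma}

\noindent\textbf{Proof.}
We use $G=\logit\circ\pi$ for a nondecreasing $\pi:[0,1]\to[\eps^2,1-\eps^2]$. The logistic
loss is convex and has Lipschitz constant $1$, so the corresponding $f$ satisfies
\begin{equation}\label{eq9}
F(f)-F^*\leq\EXP\,\KL(\eta(X),\pi(Z_X))+\eps^2 .
\end{equation}

Let $i=1$. We first show
\begin{equation}\label{eq10}
(\eta-\tilde\eta)^2\leq c\,\eps\cdot(\min\{\tilde\eta,1-\tilde\eta\}+\eps).
\end{equation}
This is clear for $p=1$. For $p>1$ we argue as in Glaeser's inequality. Let
$\|v\|\leq c\kappa$ and $t\geq 1$. From $g(u\pm tv)\geq 0$ and (\ref{eq8}) we get
$|\langle\nabla g(u),v\rangle|\leq g(u)/t+c\,t\,\eps$. The choice $t=\sqrt{1+g(u)/\eps}$ and
(\ref{eq8}) give $|g(u+v)-g(u)|\leq c\sqrt{\eps(g(u)+\eps)}$, and therefore
\[
\left|\sqrt{g(u+v)+\eps}-\sqrt{g(u)+\eps}\right|\leq c\sqrt{\eps}.
\]
The same holds for $1-g$. These inequalities are preserved under maxima and minima over the
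windows, which yields (\ref{eq10}).

Let $\pi$ be the projection onto $[\eps,1-\eps]$ and $W=|\pi(Z_X)-\tilde\eta(X)|$. Then
$\EXP W^2\leq 4\eps^2$. The bracket in (\ref{eq10}) is at most
$2\min\{\pi(Z_X),1-\pi(Z_X)\}+W$. Hence
$\KL(\eta(X),\pi(Z_X))\leq c(\eps+W+W^2/\eps)$, and (\ref{eq9}) gives the assertion.

Let $i=2$. Then $\EXP(Z_x-\eta(x))^2\leq c\eps^2$. Let $a$ be the projection of
$\PROB\{Y=1\}$ onto $[\eps^2,1-\eps^2]$, so that
$\EXP\,\KL(\eta(X),a)\leq F_0-F^*+2\eps^2$. Set
\[
\pi(t)=\begin{cases}
\min\{a,1/4\} & \mbox{if } t<1/4,\\
t & \mbox{if } 1/4\leq t\leq 3/4,\\
\max\{a,3/4\} & \mbox{if } t>3/4 .
\end{cases}
\]
We claim $\KL(\eta,\pi(t))\leq\KL(\eta,a)+6(t-\eta)^2$. This is immediate if
$\pi(t)\in\{a,t\}$. If $t<\pi(t)=1/4<a$, then either $\eta\leq 1/4$ and
$\KL(\eta,1/4)\leq\KL(\eta,a)$, or $|\eta-1/4|\leq|\eta-t|$. The remaining case is symmetric.
By (\ref{eq9}) we conclude $F(f)\leq F_0+c\eps^2$.

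Let $G_0$ be the logit of the projection onto $[1/4,3/4]$. It is Lipschitz continuous, and
$G\geq G_0-2\log(1/\eps)\cdot 1_{[0,1/4)}$. If $\eta(x)\geq 1/2$, then
$\PROB\{Z_x<1/4\}\leq c\eps^2$, and so
\[
\EXP G(Z_x)\geq G_0(\eta(x))-c\eps\geq\eta(x)-1/2-c\eps .
\]
A symmetric bound holds if $\eta(x)\leq 1/2$. Thus $\EXP G(Z_x)$ has the sign of
$\eta(x)-1/2$ and modulus at least $\eps$ wherever $|\eta(x)-1/2|\geq(c+1)\eps$. By Markov's
inequality, $X$ falls into this set with $f(X)$ of the wrong sign with probability at most
$\eps$. Hence the excess misclassification probability is at most $c\eps$. \eop

\subsubsection{A space of small dimension which approximates all maxima}

Squares of rescaled Chebyshev polynomials give the following well-known fact.

\begin{itemize}
\item[(P)] For $a\geq 1$ and $0<\alpha\leq 1/2$ there is a polynomial $P$ of degree at most
$c\sqrt{a}\log(1/\alpha)$ with $P(0)=1$ and $0\leq P\leq\alpha$ on $[1,a]$.
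\end{itemize}

The cubes of generation $j$ are the $16^j$ dyadic cubes of side $2^{-j}$ which partition
$[0,1]^4$. They are half-open, except at the upper boundary of $[0,1]^4$. They form a tree in
which every vertex has $16$ children.

Applying (P) to a sum of indicators of these cubes would lose a logarithmic factor in
Theorem \ref{th1} b), because of the cost of naming each cube in a monomial. The next lemma
avoids this by using only monomials whose cubes have few ancestors altogether.

\begin{lemma}\label{le5}
Let $j\geq 1$ and $0<\alpha\leq 1/2$. There is a polynomial $A$ in variables $y_Q$, one for
each cube of generation $j$, such that $A(0)=1$ and $0\leq A(y)\leq\alpha$ for all other $y$
with entries in $\{0,1\}$. In each of its monomials, the cubes which occur and their ancestors
number at most $c\cdot 4^j\log(1/\alpha)$.
\end{lemma}

\noindent\textbf{Proof.}
Consider the tree of the generations $0,\dots,j$, with root $o$. Give the edges between the
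generations $n-1$ and $n$ the weight $w_{vv'}=4^{j-n}$. The sum of all weights is at most
$\frac43\cdot 16^j$, and the sum of the reciprocal weights along a path is at most $8/3$. For
$v\neq o$ let $m_v=\sum_{v'}w_{vv'}$, and let $m_o=\sum_{v\neq o}m_v$. Then leaves have mass
$1$, the total mass is at most $\frac{16}{3}\cdot 16^j$, and the root carries half of it.

Put $y_v=0$ at all vertices which are not leaves. The operator
\[
(H_yf)(v)=\frac{1}{m_v}\sum_{v'}w_{vv'}(f(v)-f(v'))+y_vf(v)
\]
is self-adjoint for the norm $\|f\|^2=\sum_vm_vf(v)^2$. Its quadratic form is
\[
\mathcal{E}(f)=\sum_{\{v,v'\}}w_{vv'}(f(v)-f(v'))^2+\sum_vy_vf(v)^2\leq 3\|f\|^2 .
\]
If $y\neq 0$, join $v$ to a leaf $v'$ with $y_{v'}=1$. The Cauchy--Schwarz inequality along
this path gives $f(v)^2\leq\frac{11}{3}\mathcal{E}(f)$, and hence
$\|f\|^2\leq 20\cdot 16^j\,\mathcal{E}(f)$. If $y=0$, the same bound holds for $f$ orthogonal to
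the constants, because then $\|f\|\leq\|f-f(o)\|$. So all eigenvalues of $H_y$ lie in
$[16^{-j}/20,\,3]$, except for the eigenvalue $0$ of the constants in case $y=0$.

By (P) there is a polynomial $P$ of degree at most $c\cdot 4^j\log(1/\alpha)$ with $P(0)=1$ and
$0\leq P\leq\alpha/2$ on this interval. The entry $P(H_y)_{oo}$ is a convex combination of the
values of $P$ at the eigenvalues. For $y=0$ the eigenvalue $0$ has weight
$m_o/\sum_vm_v=1/2$. Therefore $A(y)=P(H_y)_{oo}/P(H_0)_{oo}$ has the required values.

Finally, $(H_y^n)_{oo}$ is a sum over walks of $n$ steps from the root, where each step follows
an edge or stays in place. The term of a walk contains only variables of leaves which the walk
visits, and the walk then visits all their ancestors too. \eop

For a gate $g$ and a cube $Q$ of generation $j$ with lower corner $a_Q$, write the Taylor
polynomial of $g$ at $a_Q$ in the variable $2^j(u-a_Q)$. Round its coefficients to multiples of
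$2^{-jp}$, and call the result $g_Q$. Then
\begin{equation}\label{eq11}
|g-g_Q|\leq c_0\cdot 2^{-jp}\quad\mbox{on } Q .
\end{equation}
If $Q'$ is a child of $Q$, it follows that $|g_{Q'}-g_Q|\leq 2c_02^{-jp}$ on $Q'$. All norms on
the polynomials of degree at most $q$ are equivalent. So given $g_Q$ there are at most $c$
possibilities for $g_{Q'}$, and there are at most $c$ possibilities at the root. This shows:

\begin{itemize}
\item[(T)] On a subtree with $n$ vertices which contains the root, the family $(g_Q)$ takes at
most $c^n$ values as $g$ ranges over all gates.
\end{itemize}

\begin{lemma}\label{le6}
Let $0<\eps\leq 1/4$. There is a linear space $V_\eps$ of functions on the nonempty finite
subsets $S$ of $[0,1]^4$, with $\log\dim V_\eps\leq c\,\eps^{-2/p}$, which has the following
property. For every gate $g$ there are random variables $Z_S$ with values in a fixed finite
subset of $[0,1]$ such that $\EXP(Z_S-\max_Sg)^2\leq\eps^2$ for all $S$, and such that
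$S\mapsto\EXP G(Z_S)$ belongs to $V_\eps$ for every function $G$.
\end{lemma}

\noindent\textbf{Proof.}
In the \emph{first step of the proof} we construct a comparison with a threshold. Given $j$,
$t$ and $\alpha$, evaluate the polynomial of Lemma \ref{le5} at
\[
y_Q=1_{\{g_Q(u)\geq t\text{ for some }u\in S\cap Q\}},
\]
and call the result $A_{j,t,\alpha}(S)$. As a function of $S$, a monomial is determined by the
subtree spanned by its cubes and the root, together with the polynomials $g_Q$ on this subtree.
There are at most $2^{16n}$ such subtrees with $n$ vertices. By (T), the functions
$A_{j,t,\alpha}$ and $1-A_{j,t,\alpha}$ therefore lie in a space which does not depend on $g$ and
has dimension at most $\exp(c\cdot 4^j\log(1/\alpha))$.

In the \emph{second step of the proof} we locate $M=\max_Sg$ by a randomized bisection. Let
$r_n=(3/4)^n$, let $I$ be minimal with $33r_I^2\leq\eps^2$, and let $t_0=1/2$. For $n=1,\dots,I$
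let $j_n\geq 1$ be minimal with $c_02^{-j_np}\leq r_{n-1}/2$, and let $\alpha_n=2^{-(I-n+1)}$. Given
the past, set
\[
t_n=\begin{cases}
t_{n-1}-r_{n-1}/4 & \mbox{with probability } A_{j_n,t_{n-1},\alpha_n}(S),\\
t_{n-1}+r_{n-1}/4 & \mbox{otherwise.}
\end{cases}
\]
Let $Z_S$ be the projection of $t_I$ onto $[0,1]$.

Call step $n$ wrong if it goes down although $y\neq 0$. This has conditional probability at most
$\alpha_n$. A step up occurs only if $y\neq 0$, and then $M\geq t_{n-1}-r_{n-1}/2$ by
(\ref{eq11}). A step down which is not wrong implies $M\leq t_{n-1}+r_{n-1}/2$. By induction,
$|t_n-M|\leq r_n$ as long as no step is wrong. If step $n$ is the first wrong one, then
$|t_I-M|\leq r_{n-1}+\sum_{n'\geq n}r_{n'-1}/4=2r_{n-1}$. Hence
\[
\EXP(Z_S-M)^2\leq r_I^2+\sum_{n=1}^I4r_{n-1}^2\alpha_n
\leq r_I^2\Big(1+4\sum_{a=1}^\infty(8/9)^a\Big)=33r_I^2\leq\eps^2 .
\]

In the \emph{third step of the proof} we count dimensions. The function $\EXP G(Z_S)$ is a linear
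combination of the probabilities of the $2^I$ possible paths. Along a fixed path the thresholds
are fixed, and its probability is a product of $I$ functions from the first step. So $\EXP G(Z_S)$
lies in a space $V_\eps$, independent of $g$ and $G$, with
\[
\log\dim V_\eps\leq I+c\sum_{n=1}^I4^{j_n}(I-n+1)
\leq I+c\,r_I^{-2/p}\sum_{n=1}^I(3/4)^{2(I-n)/p}(I-n+1)\leq c\,\eps^{-2/p}.
\]
\eop

\subsubsection{Proof of part b)}

The space $V_\eps$ is spanned by products of the indicators $y_Q$, so all functions below are
measurable. For $l=1$ let $V$ consist of the functions $x\mapsto\phi(S(x))$ with $\phi\in V_\eps$.
By Lemmas \ref{le4} and \ref{le6} we have $\Delta_i(V)\leq c\eps$, and $\dim V\leq K$ holds for
$\eps=c(\log K)^{-p/2}$.

For $l\geq 2$ set $\kappa=\eps^{1/\rho_i}$, and let $j\geq 0$ be minimal with
$c_02^{-jp}\leq\kappa$. Replace each inner gate by its piecewise polynomial approximation
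(\ref{eq11}) of generation $j$, projected onto $[0,1]$. By (T) this leaves at most
$\exp(c\,\kappa^{-4/p})$ possible maps $x\mapsto S(x)$. Let $V$ be spanned by the functions
$\phi(S(\cdot))$ for all these maps and all $\phi\in V_\eps$. Again $\Delta_i(V)\leq c\eps$. Since
$\rho_i\leq 2$, we have $\log\dim V\leq c\,\eps^{-4/(p\rho_i)}$, so we may take
$\eps=c(\log K)^{-p\rho_i/4}$. \eop

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{The span of all networks on the hard images}

\begin{lemma}\label{le7}
Let $x(\xi)$ be the images of Lemma \ref{le3}. Assume that $L\geq 2$, that $N\leq L^5$, and that no
square of side $2^lL$ meets two blocks. Then there are at most $\exp(c_8L^2\log L)$ functions
$\Xi\to\{0,1\}$, among them the constant $1$, such that for every $f\in\G(L,R)$ the function
$f\circ x$ is a linear combination of them whose coefficients have absolute sum at most $L^{c_9}R$.
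\end{lemma}

\noindent\textbf{Proof.}
There are at most $2^l$ possible ranges for the pooling, and we treat each separately. After
inserting zero weights and identity layers, the values before pooling are those of a network with
exactly $L$ layers, $k_0$ channels and filter size $2^l$. Its weight vector $\vartheta$ has at most
$cL$ components.

The \emph{view} at position $\mathbf{j}$ is the part of the image inside the square with first pixel
$\mathbf{j}$ and side $2^lL$, regarded as a rectangular array. The value at $\mathbf{j}$ before
pooling is a function $o_\vartheta$ of this view. A view is determined by its shape and by the offset
and the content of at most one block. So the set $U$ of all views in the images $x(\xi)$ satisfies
$|U|\leq L^c$. Let $U_\xi\subseteq U$ be the set of views of $x(\xi)$ at the pooled positions. The
output $f_\vartheta$ of the CNN satisfies
\begin{equation}\label{eq12}
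1_{\{f_\vartheta(x(\xi))>t\}}=1_{\{U_\xi\cap\{o_\vartheta>t\}\neq\emptyset\}} .
\end{equation}

We count the subsets $\{o_\vartheta>t\}$ of $U$ as in Bartlett et al.\ (2019). By Warren's theorem,
$n$ polynomials of degree at most $r$ in $W$ variables have at most $(c\,n\,r)^W$ sign patterns. Fix
the signs of all arguments of $\sigma$ in the layers before $r$, for all views. Then the at most
$L^c$ arguments in layer $r$ are polynomials of degree at most $r$ in $\vartheta$. After the last
layer, the differences $o_\vartheta-t$ are polynomials of degree at most $L+1$ in $(\vartheta,t)$.
Each of these $L+1$ stages multiplies the number of patterns by at most $L^{cL}$. So there are at most
$\exp(cL^2\log L)$ functions of the form (\ref{eq12}).

Each $f_\vartheta\circ x$ takes at most $|U|$ values. Hence any function of it which is bounded by
$\beta$ is a linear combination of $1$ and of functions (\ref{eq12}), with coefficients of absolute
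sum at most $2|U|\beta$. \eop

\subsubsection{Proof of parts a) and c)}

Set $H=c_8L^2\log L$, and place the blocks on a square grid with spacing $2^{l+1}L$. In all cases
below $N\leq L^5$ holds for large $L$. So Lemma \ref{le7} applies, and $\gamma\geq L^{-c}$.

Let $\log R\geq L^2$. Use (H1), Lemma \ref{le3} a) and Lemma \ref{le1} (i) with $m=16$ and
$k=\lceil 4H\rceil$. Then $\tau\leq c\,e^{-H/2}\leq\delta\gamma$ and $N\leq cH^2$. Lemma \ref{le2}
gives a distribution with $\Delta_i(\G(L,\infty))\geq cH^{-p/2}$.

Let $\log R<L^2$. Use instead Lemma \ref{le1} (ii) with $R'=L^{c_9}R$, $k=\lceil c_{10}\log R\rceil$
and $m=16\lceil 4H/k\rceil$. Then $e^H2^{-km/16}\leq 1/4$. Since $R\geq L$, we have
$\tau\leq\delta\gamma$ if $c_{10}$ is large. Now $N\leq c\,m\,k^2\leq c\,H\log R$, and we obtain the
lower bound $c(H\log R)^{-p/4}$.

In both cases the blocks fit into a square of side $c\,k\,L\leq L^4$. This proves a).

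If $i=1$ and $p\geq 2$, part c) follows from a). Otherwise argue as in the first case, using Lemma
\ref{le3} b) and (H2) with $\theta'$ and $l_0$ as in the proof of Theorem \ref{th1} c). The number of
blocks is polynomial in $L$, and for large $L$
\[
\gamma\geq c\,H^{-(1+\theta')p\rho_i/4}\geq 50\,L^{-p\rho_i/2-\theta}.
\]
\eop

\subsubsection{Networks which store a gate on few cubes}

\begin{lemma}\label{le8}
Let $g$ be a gate and $j\geq 1$. There is a function $\hat g$ with $|\hat g-g|\leq c\,2^{-jp}$ on
$[0,1]^4$ which has the following property. Let $B$ be a union of at most $n$ cubes of generation $j$,
and let $t\in\R$. Then the indicator of $B\cap\{\hat g\geq t\}$ is the pointwise limit on $[0,1]^4$ of
$[0,1]$--valued feedforward ReLU networks of width $c$ and depth at most $c(\sqrt{nj}+j)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $j'=\lceil p\rceil j$, and take the first $j+j'$ binary digits of each coordinate of $u$, where all
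digits of $1$ are ones. The first $j$ digits give the index of the cube $Q$ containing $u$. The others
give an integer vector $v$ with $\|2^{-j'}v-2^j(u-a_Q)\|_\infty\leq 2^{-j'}$. Round the coefficients
of the rescaled Taylor polynomial at $a_Q$ to multiples of $2^{-j'}$, and let $\hat g(u)$ be its value
at $2^{-j'}v$. The coefficients are bounded, so $|\hat g-g|\leq c\,2^{-jp}$. Moreover
$2^{(q+1)j'}\hat g(u)$ is a polynomial in $v$ with integer coefficients. These coefficients and the
index of $Q$ form a \emph{record} of at most $cj$ bits.

A bounded number of layers of bounded width can carry a bounded number of registers and perform any one
of the following operations on them:
\begin{itemize}
\item an affine map with arbitrary coefficients;
\item the comparison $1_{\{a\geq 0\}}=\sigma(a+1)-\sigma(a)$ for an integer $a$;
\item the product $ab=\sigma(a+M(b-1))-\sigma(-a+M(b-1))$ for $b\in\{0,1\}$ and $|a|\leq M$.
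\end{itemize}
For real $a$, the identity $1_{\{a\geq 0\}}=\sigma(\Lambda a+1)-\sigma(\Lambda a)$ holds once
$\Lambda$ is large enough. So $cj$ layers extract the above digits, and for each fixed $u$ they do so
exactly for all large $\Lambda$. The limit in the lemma is $\Lambda\to\infty$. All further operations
act on integers.

We may assume $B\neq\emptyset$. Sort the records of the cubes in $B$ by index. Split them into at most
$\sqrt{nj}+1$ consecutive lists of length $\lceil\sqrt{n/j}\,\rceil$, repeating the last record if
necessary, and code each list as one integer. One comparison per list, between the index of $Q$ and
the first index of the list, selects the list in which $Q$ would occur. Read this list bit by bit,
which takes $c(\sqrt{nj}+j)$ operations. Whenever a record carries the index of $Q$, copy it and set a
flag.

The polynomial is then evaluated by a bounded number of multiplications of integers with at most $cj$
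bits, each of which takes $cj$ operations. Compare the result with $\lceil 2^{(q+1)j'}t\rceil$,
multiply by the flag, and project the output onto $[0,1]$. \eop

\subsubsection{Proof of part b)}

Set $L'=\lfloor L/4^l\rfloor$. We use two published results, which are restated as Lemmas 5 and 6 in
Kohler, Krzy\.zak and S\"anger (2024).
\begin{itemize}
\item For large $L$, every gate is approximated uniformly on $[0,1]^4$, with error at most
$cL^{-p/2}$, by a ReLU network of width $c$ and depth less than $L'$ (Kohler and Langer (2021), Theorem
2).
\item If all gates of a model of level $l$ are replaced by ReLU networks of width $r$ and depth $L'$,
then the resulting maximum over all windows is computed by a CNN with $\frac{4^l-1}{3}L'+l$ layers,
$\frac{2\cdot 4^l+4}{3}+r$ channels and filter sizes at most $2^l$ (Kohler, Krzy\.zak and Walter
(2022), Lemma 2).
\end{itemize}
Replace the inner gates by networks from the first result, projected onto $[0,1]$. This defines $S(x)$,
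with $\kappa\leq cL^{-p/2}$ if $l\geq 2$.

Write $E=\min\{L^2,\log R\}$. The constants $c_{11},c_{12}\in(0,1]$ will be chosen small. Let $j$ be
maximal with
\[
N:=16^j\leq c_{11}\cdot\frac{L^2E}{(\log L)^4},
\qquad\mbox{and set}\qquad
\eps=c_{13}\left(N^{-p/4}+1_{\{l\geq 2\}}L^{-p\rho_i/2}\right).
\]
Let $\hat g$ be the function of Lemma \ref{le8} for the root gate $g$. We choose $c_{13}\geq 1$ so large
that $|\hat g-g|\leq\eps/2$ and $\kappa\leq\eps^{1/\rho_i}$. For large $L$ we have
$1\leq j\leq 2\log L$ and $L^{-p}\leq\eps\leq 1/4$. It suffices to show
$\Delta_i(\G(L,R))\leq c\eps$.

For a union $B$ of cubes of generation $j$ define
\[
y_{B,t}(x)=\max_{u\in S(x)}1_{\{u\in B,\ \hat g(u)\geq t\}},
\]
and write $y_t$ if $B=[0,1]^4$. Call $B$ \emph{small} if it consists of at most $c_{14}L^2/\log L$
cubes. Here $c_{14}$ is chosen such that the depth in Lemma \ref{le8} is then at most $L'$. By the
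second result above, $y_{B,t}$ is for small $B$ a pointwise limit of $[0,1]$--valued CNNs with at most
$L$ layers and $k_0$ channels.

In the \emph{first step of the proof} we show that $y_t$ is within uniform distance $L^{-3p}$ of a
linear combination of $1$ and of functions $y_{B,t}$ with small $B$, whose coefficients have absolute
sum at most $3e^{E/2}$.

If $c_{12}E<(\log L)^2$, then $[0,1]^4$ itself is small for large $L$, and there is nothing to show.
Otherwise put $J=\lfloor c_{12}^2E^2/(\log L)^4\rfloor\geq 1$. Split the cubes into $J$ groups
$B_1,\dots,B_J$, possibly empty, of at most $N/J+1$ cubes each. By (P) there is a polynomial $P$ of
degree $k\leq c\sqrt{J}\log L\leq c\,c_{12}E/\log L$ with
\[
\Big|1-y_t-P\Big(\sum_{a=1}^Jy_{B_a,t}\Big)\Big|\leq L^{-3p}.
\]
Expand $P(\sum_ay_a)$ on $\{0,1\}^J$ as a multilinear polynomial in the variables $1-y_a$. Its values
lie in $[0,1]$. So by M\"obius inversion the coefficient belonging to a set $A$ has modulus at most
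$2^{|A|}$, and it vanishes for $|A|>k$. The coefficients therefore have absolute sum at most
$(2J+1)^k\leq\exp(c\,c_{12}E)$. Furthermore
\[
\prod_{a\in A}(1-y_{B_a,t})=1-y_{B,t}\qquad\mbox{for } B=\bigcup_{a\in A}B_a,
\]
and the number of cubes in this $B$ is at most
\[
k\Big(\frac NJ+1\Big)\leq c\cdot\Big(\frac{c_{11}}{c_{12}}+c_{12}\Big)\cdot\frac{L^2}{\log L}.
\]
The constants $c$ here do not depend on $c_{11}$ or $c_{12}$. Choosing first $c_{12}$ and then
$c_{11}$ small enough completes the first step.

In the \emph{second step of the proof} we apply Lemma \ref{le4}. With $t_n=n\eps/2$ we take the
non-random values
\[
Z_x=\frac{\eps}{2}\sum_{n=1}^{\lfloor 2/\eps\rfloor}y_{t_n}(x)\in[0,1].
\]
They satisfy $|Z_x-\tilde\eta(x)|\leq\eps$. For $G$ as in Lemma \ref{le4} we have
\[
G(Z_x)=G(0)+\sum_{n=1}^{\lfloor 2/\eps\rfloor}\left(G(t_n)-G(t_{n-1})\right)y_{t_n}(x),
\]
and these coefficients have absolute sum at most $6\log(1/\eps)\leq 6p\log L$. Insert the
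approximations from the first step. For large $L$ the uniform error is at most
$6p\,L^{-3p}\log L\leq\eps^2/2$. The new coefficients have absolute sum at most
$18p\sqrt{R}\log L\leq R$, since $R\geq L$. Finally replace each $y_{B,t}$ by a CNN. By dominated
convergence this can be done with an additional error of at most $\eps^2/2$ in $L_1(\PROB_X)$. The
resulting function belongs to $\G(L,R)$, with $\beta=1$, and Lemma \ref{le4} yields the assertion. \eop

\end{document}
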